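# The First Author's Share: Perceived or Real?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the academic game of Ackerman and Brânzei, a project of total weight $w$ is worth $w^d$, with $d>1$, and the community attributes a fixed fraction $\phi$ of it to the first author. What fraction does she really supply, once researchers have chosen their partners? Can the community be right?

We study these questions for a continuum of researchers with one project each. Suppose papers have at most two authors and the density $f$ of weights has $xf(x)$ eventually positive and nonincreasing. Then in every stable outcome the first author's real share tends to $\phi^{1/d}/(\phi^{1/d}+(1-\phi)^{1/d})$ as the project's weight grows. Among two-author conventions, only equal credit is accurate in this limit. The same *root law* holds for teams of any bounded size when $f$ has an inverse-square tail. For every other tail exponent it can fail with three authors. We also prove that a generic finite two-author game has at most one stable coalition structure.

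## 1 Introduction

A byline ordered by contribution invites readers to estimate who did how much. Ackerman and Brânzei [1] model this estimate by a number $\phi$, the share of a two-author paper that the community ascribes to its first author. They treat $\phi$ as given and study the collaborations that are stable under it.

However, $\phi$ is also a belief about those collaborations, and it influences which of them form. If second authors get little credit, a researcher will decline to be second to someone only slightly stronger. First authors will then really do more of the work. One might hope that the belief confirms itself in this way.

For a broad class of communities we show that it does not, and we compute the error. On large projects, a perceived ratio of $R:1$ produces a real ratio of $R^{1/d}:1$. For instance, with quadratic rewards, a community that believes in an 80–20 split obtains a 67–33 split.

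### 1.1 Our Contributions

We say that the *root law* holds if, as the weight of a team grows, its members' real shares become proportional to the $d$-th roots of their credit shares. Throughout, each agent has one indivisible budget. Except for Theorem 2, our theorems concern a continuum of agents, which Lemma 1 links to large finite games.

For two authors, we prove the root law whenever the weight density has $xf(x)$ eventually positive and nonincreasing (Theorem 1). This covers exponential, lognormal and Pareto populations, and the error bound is explicit. It follows that, for $\phi>1/2$, the first author of every sufficiently heavy project free rides, and yet earns less than she would under alphabetical ordering.

For teams of any bounded size, we prove the root law when the density has an inverse-square tail (Theorem 3). Here the credit shares may be any positive numbers that do not increase along the byline. No other tail exponent gives this guarantee (Theorem 4). For lighter power tails a one-sided version holds on average (Theorem 5).

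We also ask whether the game makes a single prediction. With two authors and generic weights, a finite game has at most one stable structure (Theorem 2). This fails with three authors. In the continuum, payoffs are unique for any bound on team size if the density is strictly decreasing with finite mean and appending an author raises nobody's share (Theorem 6).

### 1.2 Related Work

The closest work is [1], which introduces the game, bounds free riding in the worst case, and shows that a stable structure may not exist. Engers, Gans, Grant and King [2], Ray and Robson [3], and Handfield and Zollman [4] let readers infer contributions from name order, for a given pair of authors. In our setting the contributions behind a byline are determined by competition for partners. Garcia and Sherman [5] and Ong, Chan, Torgler and Yang [6] study how surnames affect selection into co-authorship under the alphabetical norm.

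Farrell and Scotchmer [7], Pycia [8], and Alcalde-Unzu, Gallo, Inarra and Moreno-Ternero [9] obtain existence or uniqueness of stable partitions from sharing rules that exclude preference cycles. Contribution ordering creates such cycles [1], so these results do not apply. Anshelevich, Bhardwaj and Hoefer [10] study existence and efficiency under unequal sharing in pairs.

Kremer and Maskin [11] study sorting into two roles with flexible wages. Legros and Newman [12] give conditions for monotone matching when transfers are limited. Our question concerns the numerical proportions inside a team when shares are rigid. Our continuum solution concept is a version of the $f$-core of Kaneko and Wooders [13].

## 2 Model

There are $n$ agents with distinct positive weights, who work in teams of at most $k\ge2$ members. The weight of a team is the sum of its members' weights. A team of weight $W$ produces value $W^d$, where $d>1$.

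### 2.1 Credit Schemes

A *credit scheme* specifies, for each size $m\le k$, shares $\phi^m_1\ge\dots\ge\phi^m_m>0$ that sum to one. The $j$-th heaviest member of a team of size $m$ and weight $W$ has utility $\phi^m_jW^d$. The scheme is *alphabetical* if every $\phi^m$ is uniform. The indivisible-budget game of [1] has $k=2$ and $\phi^2=(\phi,1-\phi)$.

We call the $d$-th root of an agent's utility her *payoff*. Put
$$c^m_j=(\phi^m_j)^{1/d},\qquad \sigma_m=\sum_{j=1}^m c^m_j,\qquad p^m_j=\frac{c^m_j}{\sigma_m},\qquad \sigma=\max_{m\le k}\sigma_m .$$
Thus the $j$-th author has payoff $c^m_jW$, and $p^m$ is the vector of *root shares*. For $m\ge2$ we have $1<\sigma_m\le m^{1-1/d}$, with equality on the right only if $\phi^m$ is uniform.

### 2.2 Coalition Structures

**Definition 1.** A *coalition structure* is a partition of the agents into teams. It is *stable* if no team would give each of its members a strictly higher payoff.

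For $k=2$ this is the pairwise stability of [1].

**Example 1.** Let $k=d=2$ and $\phi=4/5$, so that the root shares are $(2/3,1/3)$. Take agents of weights $6,4,3,2$ and the pairs $\{6,3\}$ and $\{4,2\}$. Each agent's payoff is $\sigma$ times her weight. The payoffs in any team add up to at most $\sigma$ times its weight, so the structure is stable.

Most populations cannot be partitioned in root proportions. Our task is to show that stability nevertheless forces heavy teams toward them.

Since stable structures need not exist, we also let agents divide their time among teams.

**Definition 2.** A *schedule* gives each team $S$ a number $\lambda_S\ge0$, with $\sum_{S\ni i}\lambda_S=1$ for every agent $i$. A team is *used* if $\lambda_S>0$. The schedule is *stable* if no team gives each of its members more than her lowest payoff in a used team.

Every stable structure is a stable schedule.

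### 2.3 Large Communities

A *population* is an atomless probability measure $\mu$ on $[0,\infty)$ whose support $I$ is an interval. A team is now a vector $x=(x_1\ge\dots\ge x_m)$ of weights, with $m\le k$ and total weight $|x|=\sum_jx_j$.

**Definition 3.** An *outcome* is a measure $\nu$ on teams such that $\int\sum_jg(x_j)\,d\nu=\int g\,d\mu$ for all bounded measurable $g$. A team *forms* if it lies in the support of $\nu$. Let $\Gamma$ be the set of weight–payoff pairs $(x_j,c^m_j|x|)$ over all teams that form. A team $y$ of size $m$ *blocks* if there are $(y_j,t_j)\in\Gamma$ with $t_j<c^m_j|y|$ for all $j$. The outcome is *stable* if no team blocks.

The next lemma is proved in the appendix.

**Lemma 1.** *Every finite game has a stable schedule. Consider stable schedules of games with $n\to\infty$ agents whose empirical weight distributions converge weakly to a population $\mu$. Let $\nu_n$ give mass $\lambda_S/n$ to the weight vector of each team $S$. Then $(\nu_n)$ is tight, and each of its limit points is a stable outcome for $\mu$.*

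In particular, every population has a stable outcome. The lemma applies almost surely to weights sampled independently from $\mu$.

Fix a stable outcome. From now on, "a payoff" means a second coordinate of a point of $\Gamma$. The payoffs of any given position and team size form a closed set. Let $t_0$ be the least payoff, and let $\rho$ be the distribution of payoffs over the agents.

Our main tool is the largest weight that can be recruited by an offer of $t$:
$$h(t)=\sup\{w:(w,s)\in\Gamma,\ s<t\}\quad(t>t_0),\qquad h(t)=\min I\quad(t\le t_0).$$

**Lemma 2.** *The function $h$ is continuous and nondecreasing, and it is constant on any interval whose interior contains no payoff. Moreover:*

*(a) $w=h(t)\le t$ for all $(w,t)\in\Gamma$;*

*(b) $\sum_{j=1}^mh(c^m_jW)\le W$ whenever $c^m_mW>t_0$;*

*(c) $\rho(t,\infty)=\mu(h(t),\infty)$ for all $t$.*

*Proof.* Singletons do not block, so $w\le t$ on $\Gamma$.

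We claim that if $(w,t),(w',t')\in\Gamma$ and $w>w'$, then $t>t'$. Suppose $t\le t'$, and let $(w',t')$ come from position $j$ of a team $x$. Let $l\le j$ be the first position with $x_l<w$, and replace $x_l$ by $w$. The team stays ordered and gets heavier, so the remaining members gain. The newcomer receives more than $c^m_l|x|\ge t'\ge t$. Hence the new team blocks, which proves the claim.

The weights occurring in $\Gamma$ are dense in $I$, so the claim gives (a). The function $h$ is nondecreasing with dense range in $I$, and is therefore continuous. It is constant between payoffs by its definition.

If (b) fails, there are $(y_j,t_j)\in\Gamma$ with $t_j<c^m_jW$ and $\sum_jy_j>W$. For $j=m-1,\dots,1$ in turn, replace $(y_j,t_j)$ by $(y_{j+1},t_{j+1})$ if $y_j<y_{j+1}$. This preserves the inequalities and orders $y$, which then blocks.

Finally, by (a), a weight above $h(t)$ implies a payoff above $t$, which in turn implies a weight of at least $h(t)$. Since $\mu$ is atomless, (c) follows. ∎

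Under the alphabetical scheme, (a) shows that teammates have equal weights. A team of fewer than $k$ equal positive weights is blocked by a team of $k$. So an agent of weight $w$ has utility exactly $k^{d-1}w^d$. This is our benchmark.

## 3 Two Authors

In this section $k=2$. We drop the superscripts and write
$$r=\frac{c_1}{c_2}=\Big(\frac{\phi}{1-\phi}\Big)^{1/d},\qquad \sigma=c_1+c_2 .$$

### 3.1 Real Contributions

We show that a deviation from the root shares is passed down, undiminished, to lighter agents. It can therefore be no larger than the light agents can absorb.

**Theorem 1.** *Let $\frac12<\phi<1$ and $a>0$. Suppose that on $[a,\infty)$ the population has a positive density $f$ with $xf(x)$ nonincreasing. Put $K=\max\{2,\,c_2/(1-c_1)\}$ and $\delta=rKa$. Then in every stable outcome, $|w-t/\sigma|\le\delta$ for all $(w,t)\in\Gamma$. In particular, every pair $(x,y)$ of positive weight that forms satisfies*
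$$\left|\frac{x}{x+y}-\frac{\phi^{1/d}}{\phi^{1/d}+(1-\phi)^{1/d}}\right|\le\frac{\delta}{x+y}.$$

*Proof.* Let $e(t)=h(t)-t/\sigma$, and let $P$ be the closed set of payoffs of first authors of pairs. By Lemma 2,
$$e(t)+e(rt)\le0\quad\text{if }t>t_0,\qquad\qquad e(t)+e(rt)=0\quad\text{if }rt\in P.\tag{1}$$
At the payoff $t$ of a sole author we have $h(t)=t$, so $e(t)\ge0$.

*Step 1: $h(t)\ge t/K$ for all $t$, and $t_0\le Ka$.*

A sole or first author has payoff at most twice her weight. In a pair $(x,y)$ of weight $W$, Lemma 2(a) gives $c_1W\ge x=W-y$. So the second author's payoff is $c_2W\le Ky$. This proves the bound when $t$ is a payoff.

For other $t$, pass to the least payoff above $t$, at which $h$ has the same value. It exists because payoffs are unbounded. Finally, $t_0\le Kh(t_0)\le Ka$.

*Step 2: if $J$ is an interval disjoint from $P$ on which $e<0$ and $h\ge a$, then $e$ is nonincreasing on $J$.*

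All payoffs in $J$ belong to second authors. We must show that $h(u')-h(u)\le(u'-u)/\sigma$ for $u<u'$ in $J$. Since $h$ is constant between payoffs, we may assume that $u$ and $u'$ are payoffs, arising from pairs $(x,y)$ and $(x',y')$. From $e(u)<0$ and (1) we get $x>ry$.

Every agent with weight in $(y,y')$ has a payoff in $J$. She is therefore a second author, and her partner's weight lies in $[x,x']$. Hence $\mu[x,x']\ge\mu[y,y']$.

On the other hand, on $[a,\infty)$ the density is nonincreasing and satisfies $rf(r\xi)\le f(\xi)$. Therefore
$$\mu[x,\,x+r(y'-y)]=\int_y^{y'}rf\big(x+r(\xi-y)\big)\,d\xi\le\int_y^{y'}rf(r\xi)\,d\xi\le\mu[y,y'].$$
As $f>0$, it follows that $x'-x\ge r(y'-y)$. Thus
$$u'-u=c_2(x'-x+y'-y)\ge c_2(r+1)(y'-y)=\sigma\big(h(u')-h(u)\big).$$

*Step 3: the closed set $B=\{t:e(t)\le-\delta\}$ is empty.*

Every $t\in B$ satisfies $t\ge\sigma\delta$, so $h(t)\ge a$ by Step 1.

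We claim that each connected component of $B$ meets $P$. An unbounded component contains the payoffs of all sufficiently heavy teams. These teams are pairs, because $e<0$ on $B$. For a bounded component, the right endpoint lies in $P$. Otherwise Step 2 would extend the component further to the right.

Suppose now that $B$ is nonempty, and let $t=\min(B\cap P)$. By (1), $e(t/r)\ge\delta$. Since $t/r$ is a payoff, $t/r\ge h(t/r)>\delta$. Hence $t/r^2>Ka\ge t_0$, and (1) gives $e(t/r^2)\le-\delta$.

So $t/r^2\in B$, while $t/r\notin B$. The component of $B$ containing $t/r^2$ therefore lies below $t/r$. It meets $P$, contradicting the choice of $t$.

*Step 4: conclusion.*

By Step 3 and (1), we have $-\delta<e(t)\le-e(rt)<\delta$ for $t>t_0$. By continuity, $|e|\le\delta$ at every payoff. For a pair $(x,y)$ of weight $W$, the last assertion follows from $e(c_1W)=x-p_1W$. ∎

One may take $a$ to be the mean of an exponential population, the median of a lognormal one, or the minimum of a Pareto one.

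### 3.2 Free Riding

The *free riding index* of [1] is an author's perceived share minus her real share.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold in every stable outcome.*

1. *Every sufficiently heavy agent has a co-author.*
2. *The first author of a pair of weight $W$ has free riding index $\phi-p_1+O(1/W)$, and $\phi-p_1>0$.*
3. *Every sufficiently heavy agent has strictly lower utility than under alphabetical ordering.*

*Proof.* A sole author of weight $w$ satisfies $w(1-1/\sigma)\le\delta$, which gives the first claim. The second holds because $p_1/p_2=r<r^d=\phi/(1-\phi)$. For the third, an agent of weight $w$ has utility $(\sigma^d+o(1))w^d$, and $\sigma^d<2^{d-1}$. ∎

The first claim holds even when $\phi>1-2^{-d}$, where identical agents refuse to collaborate [1].

Suppose that the community learns the limiting real share and adopts it as its new belief. This divides $\ln\frac{\phi}{1-\phi}$ by $d$. Repeated corrections therefore converge geometrically to equal credit.

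### 3.3 Uniqueness

We return to finite games. Call the weights *generic* if they are distinct and no agent has equal payoffs in two different teams. This excludes finitely many hyperplanes.

The proof below begins with the standard alternation between two stable matchings [14]. Its last step borrows the idea of Lévy's universal chord theorem [15].

**Theorem 2.** *For every $d>1$ and $\phi\in[\frac12,1)$, a finite two-author game with generic weights has at most one stable coalition structure.*

*Proof.* Let $M\ne M'$ be stable, and let $a_0$ be an agent whose two teams differ. Say she prefers $M'$. She is not alone in $M'$, since she would then block $M$. Her partner $a_1$ in $M'$ prefers $M$, since otherwise the two would block $M$. Likewise, $a_1$ has a partner $a_2$ in $M$ who prefers $M'$.

Continuing, we obtain an infinite sequence $a_0,a_1,\dots$, with repetitions. The pair $\{a_j,a_{j+1}\}$ is the better of the two teams of $a_j$ and the worse of the two teams of $a_{j+1}$. If $\phi=\frac12$, payoffs increase forever along the sequence, which is impossible. So let $\phi>\frac12$.

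In a stable structure, heavier agents have strictly higher payoffs. This is clear for teammates. For agents in different teams it follows from the replacement argument in Lemma 2.

Let $L_j=[\ell_j,\ell_j']$ be the interval between the base-$r$ logarithms of the two payoffs of $a_j$. Then
$$L_i\cap L_j=\emptyset\quad\text{whenever $i-j$ is odd.}\tag{2}$$
Indeed, $a_i$ and $a_j$ prefer different structures. In one structure the heavier of them gets her lower payoff and the lighter gets her higher payoff, and the former exceeds the latter.

Teammates' payoffs have ratio $r$, so $\ell_{j+1}=\ell'_j\pm1$. Let a walker move up through $L_0$ at unit speed, jump to $\ell_1$, move up through $L_1$, and so on. While she traverses $L_j$, her position at time $\theta$ is $\ell_0+\theta+N_j$, where $N_j$ is an integer with the parity of $j$. There are only finitely many different intervals, all of positive length. So the walk lasts forever and stays bounded.

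Let a second walker follow the same route one unit of time ahead. When the two are in $L_j$ and $L_i$ respectively, the difference of their positions is the integer $1+N_i-N_j$. It changes by $\pm1$ at each jump, if simultaneous jumps are made one at a time. It is never zero, since then $i-j$ would be odd, contradicting (2).

The difference therefore keeps its sign. So the first walker's positions at times $0,1,2,\dots$ are monotone with steps of size at least one. This contradicts boundedness. ∎

## 4 Larger Teams

We now allow any $k$ and any credit scheme. A deviation from the root shares can then be spread over several teammates, and the argument of Theorem 1 no longer applies. We average over scales instead.

### 4.1 Real Contributions

A population has a *power tail of index* $\alpha>0$ if, for large $x$, it has a density
$$f(x)=Ax^{-\alpha-1}\big(1+O(x^{-\beta})\big),\qquad A,\beta>0.$$
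Index $1$ is the inverse-square law that Lotka [16] observed for publication counts.

Put $z(t)=\sigma h(t)/t$. In a team $x$ of size $m$ and positive weight, write $s_j=x_j/|x|$ for the real shares and $z_j=z(c^m_j|x|)$. If the team forms, then $z_j=\sigma s_j/c^m_j$ by Lemma 2(a).

**Lemma 3.** *Consider a stable outcome of a population with a power tail of index $\alpha$, and fix a sufficiently large $T_0$. As $T\to\infty$,*
$$\int_{T_0}^T\big(z(t)-1\big)\frac{dt}t\le O(1).\tag{3}$$
*Moreover, for every continuous $\psi:(0,\infty)\to\mathbb R$,*
$$\int_{T_0\le|x|\le T}\sum_jx_j^\alpha\,\psi(z_j)\,d\nu=A\int_{T_0}^T\psi(z(t))\frac{dt}t+O(1).\tag{4}$$

*Proof.* An agent with payoff above $t$ belongs to a team whose first author has weight above $t/k$. By Lemma 2(c),
$$\mu(h(t),\infty)=\rho(t,\infty)\le k\,\mu(t/k,\infty)=O(t^{-\alpha}).$$
Hence $z$ is eventually bounded away from zero. Lemma 2(b) with $m=1$ gives $z(t)\le\sigma$ for $t>t_0$. Let $c_*$ be the least of the numbers $c^m_j$. Choose $T_0$ so that, for $t\ge c_*T_0$, we have $t>t_0$, both bounds on $z$ hold, and $h(t)$ lies in the tail.

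For a size $m$ with $\sigma_m=\sigma$, Lemma 2(b) reads $\sum_jp^m_jz(c^m_jW)\le1$. Integrate this against $dW/W$ over $[T_0,T]$. Since $z$ is bounded, rescaling the variable changes each integral by $O(1)$. This proves (3).

The left side of (4) differs from $\int_{T_0}^Th^\alpha\psi(z)\,d\rho$ only through agents with payoffs in $[c_*T_0,T_0]$ or $[c_*T,T]$. They contribute $O(1)$, because $h(t)\le t$ and $\rho(t,\infty)=O(t^{-\alpha})$.

By Lemma 2(c), $d\rho=f(h)\,dh$. Therefore
$$h^\alpha\,d\rho=A\,\frac{dt}t+A\,d\ln z+O(h^{-\beta-1})\,dh .$$
The last term has finite total variation. The function $z$ is continuous and locally of bounded variation, so
$$\int_{T_0}^T\psi(z)\,d\ln z=\Psi(z(T))-\Psi(z(T_0)),\qquad\text{where }\Psi'(u)=\psi(u)/u .$$
This is bounded, which proves (4). ∎

**Theorem 3.** *Suppose the population has a power tail of index $1$. For every $k$, every credit scheme and every stable outcome:*

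1. *every sufficiently heavy team that forms has a size $m$ with $\sigma_m=\sigma$;*
2. *the real shares in these teams satisfy $s_j-p^m_j\to0$ as $|x|\to\infty$;*
3. *an agent of weight $w$ has utility $(\sigma^d+o(1))w^d$ as $w\to\infty$.*

*Proof.* In every team of positive weights that forms,
$$\sum_jx_j\Big(\frac1{z_j}-1\Big)=\Big(\frac{\sigma_m}\sigma-1\Big)|x|\le0 .$$
So (4) gives $\int_{T_0}^T(1/z-1)\,dt/t\le O(1)$. Adding (3), we obtain
$$\int_{T_0}^\infty\frac{(z(t)-1)^2}{z(t)}\,\frac{dt}t<\infty .\tag{5}$$

A standard Tauberian step (see [17]) now shows that $z(t)\to1$. Fix $q>1$ and recall that $h$ is nondecreasing. If $z(t)\ge q^2$, then $z\ge q$ on $[t,qt]$. If $z(t)\le q^{-2}$, then $z\le1/q$ on $[t/q,t]$. Either interval contributes at least $q^{-1}(q-1)^2\ln q$ to (5). So neither case occurs for arbitrarily large $t$.

The limit $z(t)\to1$ gives the third claim. It also gives $s_j=(1+o(1))\,c^m_j/\sigma$. The real shares sum to one, so $\sigma_m=\sigma$ for heavy teams, and the first two claims follow. ∎

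Let $H(\phi^m)=\frac{d}{d-1}\ln\sigma_m$ be the Rényi entropy of order $1/d$ of the credit vector. By Theorem 3, heavy teams choose a size that maximizes this entropy, and collaboration multiplies their members' solo utilities by approximately $\exp((d-1)H)$. Unless $\phi^k$ is uniform, this is less than the alphabetical factor $k^{d-1}$.

For example, take $k=3$, $d=2$ and harmonic credit $\phi^m_j\propto1/j$ [18]. Heavy teams have three members. Readers assume shares of about 55, 27 and 18 percent, while the real shares approach about 44, 31 and 25 percent.

The index in Theorem 3 cannot be changed.

**Theorem 4.** *Let $k=3$ and $\phi^3=(2^d,1,1)/(2^d+2)$, with $\phi^2$ arbitrary. For every positive $\alpha\ne1$, some population with a power tail of index $\alpha$ has a stable outcome in which the first author's real share does not converge as the team's weight grows.*

*Proof.* Here $p^3=(\frac12,\frac14,\frac14)$ and $\sigma_3^d=4^d/(2^d+2)>2^{d-1}$. So $\sigma=\sigma_3>\sigma_2>\sigma_1$. For small $\varepsilon>0$, the function
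$$g(u)=u\big(1+\varepsilon\cos(\pi\log_2u)\big)$$
is increasing and satisfies $g(2u)+2g(u)=4u$. Define
$$R(u)=g'(u)\Big(\frac u{g(u)}\Big)^{\alpha+1},\qquad Q(u)=\frac{2R(u)-2^\alpha R(u/2)}{4-4^\alpha}.$$
Since $R(4u)=R(u)$, we have $2Q(u)+2^\alpha Q(u/2)=R(u)$. As $\varepsilon\to0$, $Q$ tends uniformly to $1/(2+2^\alpha)$. So $Q>0$ for small $\varepsilon$.

Form the teams $(g(2u),g(u),g(u))$ for $u\ge1$, with mass proportional to $Q(u)u^{-\alpha-1}du$. Let $\mu$ be the normalized distribution of their members. For $u\ge2$, the agents of weight $g(u)$ have mass proportional to
$$\big(2Q(u)+2^\alpha Q(u/2)\big)u^{-\alpha-1}du=g(u)^{-\alpha-1}\,dg(u).$$
So $\mu$ has a power tail of index $\alpha$.

An agent of weight $g(u)$ has payoff $\sigma u$ in every position. A blocking team of size $m$ and weight $W$ would therefore satisfy
$$W<\sum_jg(c^m_jW/\sigma).$$
For $m=3$ the right side equals $W$. For $m\le2$ it is at most $(1+\varepsilon)\sigma_mW/\sigma$, which is at most $W$ for small $\varepsilon$. Hence the outcome is stable.

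The first author's share is $g(2u)/(4u)=\frac12\big(1-\varepsilon\cos(\pi\log_2u)\big)$, which does not converge. ∎

For lighter power tails, real contributions are still at least as even as the root shares, in an average sense. Let $E_T$ denote the average over teams of weight at most $T$ with respect to the measure $|x|^\alpha d\nu$.

**Theorem 5.** *If the population has a power tail of index $\alpha>1$, then every stable outcome satisfies*
$$\limsup_{T\to\infty}E_T\Big[\sum_js_j^\alpha-\sum_j(p^m_j)^\alpha\Big]\le0 .$$
*If none of $\phi^2,\dots,\phi^k$ is uniform, then also*
$$\limsup_{T\to\infty}E_T\Big[\sum_js_j^\alpha-\sum_j(\phi^m_j)^\alpha\Big]<0.$$

*Proof.* By (4) with $\psi=1$, the normalizing constant of $E_T$ tends to infinity. Then (3), together with (4) for $\psi(u)=u-1$, gives
$$E_T\Big[\sum_js_j^\alpha(z_j-1)\Big]\le o(1).\tag{6}$$
By convexity, $1-u^{-\alpha}\le\alpha(u-1)$ for $u>0$. Taking $u=s_j/p^m_j\le z_j$ yields
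$$s_j^\alpha-(p^m_j)^\alpha\le\alpha s_j^\alpha(z_j-1).$$
This proves the first claim.

The sum in (6) equals $\sigma-1$ for a sole author and is at least $-1$ for every team. So teams with $m\ge2$ carry a fraction at least $1-1/\sigma-o(1)$ of the average. The ratio $\phi^m_j/p^m_j$ is nonincreasing in $j$, so $\phi^m$ majorizes $p^m$. If $\phi^m$ is not uniform, the two vectors differ, and $\sum_j(p^m_j)^\alpha<\sum_j(\phi^m_j)^\alpha$. The second claim follows. ∎

### 4.2 Uniqueness

Theorem 2 does not extend to three authors.

**Example 2.** Let $d=2$, $\phi^2=(\frac12,\frac12)$ and $\phi^3=(\frac12,\frac14,\frac14)$, with weights $6,5,3$. Pairing the two heavier agents gives utilities $(60.5,\,60.5,\,9)$. The team of all three gives $(98,49,49)$. The other two pairs pay $40.5$ and $32$ per member, and solo work pays $(36,25,9)$. Both structures are stable.

In a large community, uniqueness returns if higher weights are always rarer. Recall that $h$ determines the payoffs of almost all agents, as well as the composition of any team of a given size and weight. The proof below is a weighted form of Young's inequality for a function and its inverse.

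**Theorem 6.** *Suppose that $\phi^{m+1}_j\le\phi^m_j$ for all $j\le m<k$. Suppose also that the population has finite mean and a strictly decreasing density $f$ on $(0,\infty)$. Then all stable outcomes have the same function $h$.*

*Proof.* We first show that Lemma 2(b) holds for every $W$. Here $h=0$ on $[0,t_0]$. If exactly $l\ge1$ of the numbers $c^m_jW$ exceed $t_0$, then
$$\sum_{j\le m}h(c^m_jW)\le\sum_{j\le l}h(c^l_jW)\le W.$$
If none does, the sum is zero.

Let $v(x)=\inf\{t:h(t)>x\}$. This function is strictly increasing, and $v(x)<t$ if and only if $x<h(t)$. By Lemma 2(c), $v$ carries $\mu$ to $\rho$.

Take a second stable outcome, with functions $\tilde h$ and $\tilde v$. Apply inequality (b) for $\tilde h$ to the teams of the first outcome:
$$\int\tilde h(v(x))f(x)\,dx=\int\sum_j\tilde h(c^m_j|x|)\,d\nu\le\int|x|\,d\nu=\int xf(x)\,dx<\infty .$$
For $x,y>0$ put
$$D(x,y)=\mathbf 1[\tilde v(y)<v(x)]-\mathbf 1[y<x].$$
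The preceding inequality says that $\iint D(x,y)f(x)\,dx\,dy\le0$, and that this integral converges absolutely.

The sets $\{\tilde v(y)=v(x)\}$ and $\{y=x\}$ are null. So exchanging the two outcomes gives $\iint D(x,y)f(y)\,dx\,dy\ge0$. Hence
$$\iint D(x,y)\big(f(x)-f(y)\big)\,dx\,dy\le0 .$$
For $x<y$ we have $D\ge0$ and $f(x)>f(y)$. For $x>y$ both signs are reversed. Therefore $D=0$ almost everywhere.

If $h(t)<\tilde h(t)$ for some $t$, then $D=1$ on the triangle $h(t)<x<y<\tilde h(t)$, a contradiction. The opposite case is symmetric. ∎

## 5 Discussion

In the populations of Theorems 1 and 3, competition for co-authors fixes the composition of heavy teams, and it makes contributions more even than an unequal byline suggests. The root law also gives the model a testable consequence. If perceived and real shares are both measured on such projects, the ratio of their log-odds estimates $d$.

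These theorems say little about light projects. They also take weights as fixed, so they leave out any effect of credit on effort. Budgets with several coins, as in the second half of [1], are a natural next case.

The oscillation in Theorem 4 comes from a zero of $\sum_j(p^3_j)^s=2^{-s}+2\cdot4^{-s}$ at $s=1+i\pi/\ln2$. For two authors, the corresponding function vanishes only on the imaginary axis. We leave open whether the location of these zeros decides which schemes obey the root law for a given tail index.

## Appendix

We use the following consequence of Scarf's lemma.

**Theorem (Aharoni and Fleiner [19]).** *Suppose each vertex of a finite hypergraph linearly orders the edges containing it. Then there are nonnegative edge weights, summing to at most one at each vertex, with the following property. Every edge $S$ contains a vertex at which the edges ranked at least as high as $S$ have total weight one.*

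*Proof of Lemma 1.* Apply this theorem to the hypergraph of teams, with each agent ordering her teams by payoff and breaking ties arbitrarily. The singleton edges force the weights at each agent to sum to one, so we obtain a schedule. Every team $S$ has a member who earns at least her payoff from $S$ in each of her used teams. Hence the schedule is stable.

Now consider a sequence as in the lemma. Each $\nu_n$ has mass at most one, and its marginals add up to the empirical weight distribution. So $(\nu_n)$ is tight, and each limit point $\nu$ is an outcome for $\mu$. Pass to a subsequence converging to $\nu$.

Suppose that a team $y$ of size $m$ blocks $\nu$, with $(y_j,t_j)\in\Gamma$. Within each group of equal coordinates of $y$, replace the $t_j$ by their minimum. The blocking inequalities still hold.

Fix $\varepsilon>0$. Each point $(y_j,t_j)$ comes from a team in the support of $\nu$. Every open neighborhood of that team has $\nu_n$-mass bounded away from zero for large $n$, while one agent accounts for mass at most $1/n$. So for large $n$ there are at least $k$ agents whose weight is within $\varepsilon$ of $y_j$ and who earn less than $t_j+\varepsilon$ in some used team.

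Choose distinct such agents for $j=1,\dots,m$. For small $\varepsilon$, their order agrees with that of $y$ except inside groups of equal coordinates, where the $t_j$ coincide. The inequalities $t_j<c^m_j|y|$ are strict, so for small $\varepsilon$ these agents block the schedule. This contradiction shows that $\nu$ is stable. ∎
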